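# Truthful Publishing with Differential Privacy: Near-Optimal Down-Weighting in Polynomial Time and the Cost of Whole Records

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppression is truthful: whatever is published describes real people. We ask whether suppression alone can make overlapping projections of a table, or any sum of vectors, differentially private.

Our main result is an $(\epsilon,\delta)$-differentially private algorithm for bounded vectors that runs in polynomial time with real arithmetic. On every table within a known size bound, with probability $1-\delta$, its output is within $\eta$ of a sum of the real records with weights in $[0,1]$. Every subpopulation of linear rank $r$ loses only $\tilde O(r/\epsilon)$ units of weight. The hidden factor is polylogarithmic, also in $1/\eta$, and up to this factor the loss is optimal in the worst case.

For 0/1 vectors, we also give an exponential-time algorithm that publishes an exact sum of whole records and deletes $\tilde O(r/\epsilon^2)$ records from each such subpopulation. Under the Learning With Errors assumption, this is impossible in polynomial time when $\delta$ is a small enough inverse polynomial.

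## 1. INTRODUCTION

A standard argument for generalization and suppression is that they never say anything false [27]. Differential privacy [10, 11] offers much stronger protection, but it is usually obtained by publishing numbers that describe no real group of people.

Li and Li [19] sought to combine the two approaches for high-dimensional data. They project a table onto possibly overlapping sets of attributes, called *columns*. Each column is released through a noisy count that never invents a value and never shows a value held by fewer than $k$ people. The columns are perturbed independently, however. They can contradict one another, and they need not be the projections of any table.

We study the stronger demand that all published columns be projections of one large part of the real table. For a single column, private methods that only drop records are known [2, 18]. Applying them to entire tuples deletes nearly every rare tuple, and in high dimensions almost all tuples are rare. We show that the cost is governed by the *linear rank* of the records, which can be exponentially smaller than the number of distinct tuples.

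**Contributions & Organization.** Throughout, $\epsilon\le1$, the columns are fixed in advance, and the utility bounds hold with probability $1-\delta$ on tables of at most $N$ records, where $N$ is public. We assume nothing about how the data are generated.

First, we show that truthful private publishing must lose $\Omega(r\log(\epsilon/\delta)/\epsilon)$ records on some tables of rank $r$, when $\delta/\epsilon$ is below a small constant (Theorem 1).

Second, we match this bound up to polylogarithmic factors in polynomial time (Theorem 2). The algorithm takes bounded vectors and uses real arithmetic. It may keep a fraction of a record, and it has an additive error $\eta$ that costs only a polylogarithmic factor in $1/\eta$. Its guarantee holds for all subpopulations at once: each loses weight in proportion to its own rank, whatever the rest of the table contains.

Third, for 0/1 vectors we remove both the fractions and the additive error, using exponential time and a further factor $\tilde O(1/\epsilon)$ (Theorem 3). For an additional $\tilde O(k)$ deletions per unit of rank, every published column is also $k$-anonymous with probability one.

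Fourth, we show that under Learning With Errors (LWE), whole records cannot be handled efficiently (Theorem 4). For $\delta\le n^{-3}$, a polynomial-time algorithm keeps an expected $o(1)$ records on some tables of size $n$. This holds even when each column is one bit and $n$ is an arbitrarily large polynomial in the dimension.

Section 2 reviews existing notions, and Section 3 defines truthful publishing. Sections 4 and 5 give the two algorithms, and Section 6 proves hardness. Sections 7 and 8 cover related work and open questions.

## 2. EXISTING NOTIONS

### 2.1 Differential Privacy

A *table* $D$ is a finite collection of *records*, each a nonzero vector in $\mathbb R^d$. Equal vectors may occur as different records. For $G\subseteq D$, let $f(G)=\sum_{u\in G}u$, and let $\mathrm{rk}(G)$ be the dimension of the span of $G$. We write $D+v$ for $D$ with one more record $v$.

Two distributions $P,Q$ are *$(\epsilon,\delta)$-close* if, for every event $E$, both $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$.

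**DEFINITION 1 (DIFFERENTIAL PRIVACY [10, 11]).** *An algorithm $M$ is $(\epsilon,\delta)$-differentially private if $M(D)$ and $M(D+v)$ are $(\epsilon,\delta)$-close for all $D$ and $v$.*

We always assume $0<\epsilon\le1$, $0<\delta\le1/2$ and $N\ge2$. Other parameters are local to their sections.

### 2.2 Columnization

A columnization schema [19] is a list of $c$ sets of attributes. Give a tuple one coordinate for each column and each possible value of that column. The coordinate is 1 if the tuple has that value and 0 otherwise. The result is a 0/1 vector of norm $\sqrt c$.

Publishing $f(S)$ is then the same as publishing the projection of $S$ onto each column, as an unordered list of sub-tuples. We therefore study the release of $f$.

## 3. TRUTHFUL PUBLISHING

### 3.1 The Requirement

**DEFINITION 2 (TRUTHFUL RELEASE).** *A vector $y$ is $\eta$-truthful for $D$, with witness $w:D\to[0,1]$, if*
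$$\Big\|y-\sum_{u\in D}w(u)\,u\Big\|_2\le\eta .$$
*The witness is **whole** if it takes only the values 0 and 1. The **loss** of $G\subseteq D$ is $\sum_{u\in G}(1-w(u))$. The witness has **rate** $\lambda$ if every $G\subseteq D$ has loss at most $\lambda\cdot\mathrm{rk}(G)$.*

Only $y$ is published, and the witness stays secret. Up to the error $\eta$, a truthful release has consistent columns and no invented values. It also obeys every homogeneous linear inequality that all the records obey, including rules unknown to the publisher.

A bound on the rate protects minorities. For example, all copies of one tuple together lose at most $\lambda$.

### 3.2 How Much Must Be Suppressed?

Li and Li observed that their noisy counts cannot have $\delta=0$ unless they publish nothing [19, Theorem 3]. The same reasoning gives a quantitative bound.

**THEOREM 1.** *Let $u_1,\dots,u_r$ be linearly independent, with dual vectors $\phi_1,\dots,\phi_r$, and suppose $\eta\|\phi_j\|_2\le1/2$ for all $j$. Suppose $x=\lfloor\epsilon^{-1}\ln(\epsilon/8\delta)\rfloor\ge4$. Let $M$ be $(\epsilon,\delta)$-differentially private, and $\eta$-truthful with probability at least $1-\delta$ on every table of at most $rx$ records. On the table with $x$ copies of each $u_j$, its expected total loss is at least $rx/4$, however witnesses are chosen.*

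PROOF. Let $E_j$ be the event $\langle\phi_j,y\rangle\ge1$. If all copies of $u_j$ are removed, truthfulness gives $\Pr[E_j]\le\delta$. Restoring them one at a time gives
$$\Pr[E_j]\le\delta\sum_{i=0}^x e^{i\epsilon}\le 2\delta e^{\epsilon x}/\epsilon\le1/4 .$$
So with probability at least $1/2$ the output is truthful and $E_j$ fails. The copies of $u_j$ then have total weight below $3/2$, and lose at least $x/2$. Sum over $j$. □

## 4. PUBLISHING BY DOWN-WEIGHTING

**THEOREM 2.** *Let $\Delta\ge1$, $0<\eta\le1$ and $\Lambda=\ln\frac{Nd\Delta}{\epsilon\delta\eta}$. There is an $(\epsilon,\delta)$-differentially private algorithm for records of norm at most $\Delta$ with the following properties on every table of at most $N$ records.*

- *With probability at least $1-\delta$, its output is $\eta$-truthful with a witness of rate $\lambda=O(\Lambda^{5/2}/\epsilon)$.*
- *It uses $\mathrm{poly}(N,d,\Lambda)$ real arithmetic operations, square roots and Gaussian draws.*

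### 4.1 The Algorithm

Gaussian noise with covariance $\sum_u a(u)uu^\top$ is a linear combination of the records, so it can be absorbed into their weights. We need coefficients $a(u)$ that are small in total, make the noise wide enough to cover most records, and let no single record shape it.

We find them by repeated doubling. Each record decides when to stop from random vectors that could safely be published. Given those vectors, one record has no influence on the decisions of the others.

For an integer $T\ge1$, put
$$L=\ln\frac{3N(T+2)}{\delta},\qquad K=\lceil16L\rceil,\qquad \tau=\frac{\epsilon}{128L\sqrt T},$$
$$\sigma=\frac1{6\tau\sqrt L},\qquad \gamma=\Delta^22^{-T},\qquad a_t=\tau2^{t-T}.$$
Choose the least $T$ such that
$$2^T\ge N\qquad\text{and}\qquad\sigma\sqrt\gamma\,(\sqrt d+\sqrt{2L})\le\eta.\tag{1}$$
Since $\sigma=O(\sqrt{LT}/\epsilon)$, both $T$ and $L$ are $O(\Lambda)$.

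1. All records start *active*. For $t=0,\dots,T$, do the following.
   - Let $a_t(u)=a_t$ if $u$ is active, and $a_t(u)=a_s$ if $u$ stopped in round $s<t$. Put
   $$A_t=\gamma I+\sum_u a_t(u)\,uu^\top .$$
   - Draw independent $\theta_{t,1},\dots,\theta_{t,K}\sim\mathcal N(0,A_t^{-1})$. Define
   $$q_t(u)=\frac1K\sum_j\langle\theta_{t,j},u\rangle^2 .$$
   - An active record stops as *covered* if $q_t(u)\le1$. Otherwise it stops as an *outlier* if $q_t(u)\ge2^{T-t}$.
2. Every record has now stopped. If $u$ stopped in round $t$, put
$$b(u)=\begin{cases}1-\tfrac12\,2^{t-T}&\text{if $u$ is covered,}\\ \tfrac12\,2^{(t-T)/2}&\text{if $u$ is an outlier.}\end{cases}$$
3. Output $y\sim\mathcal N\big(\sum_u b(u)u,\ \sigma^2A_T\big)$.

The running time is as claimed, and $A_0\preceq A_1\preceq\dots\preceq A_T$. We use the following chi-square bounds [17]:
$$\Pr[\chi_K^2<K/2]\le e^{-K/16}\le e^{-L},\qquad \Pr[\chi_K^2>2K]\le e^{-L}.\tag{2}$$

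### 4.2 Privacy Analysis

**LEMMA 1.** *Let $P,Q$ be Gaussians on the line. Suppose their variances differ by a factor of at most $1+\rho$, and their means differ by at most $s$ times the smaller standard deviation. If $\beta\ge1$ and $\beta\rho\le1/2$, then*
$$\mathbb E_P\big[(dP/dQ)^\beta\big]\le\exp\big(\beta(\beta+1)(s^2+\rho^2/2)\big).$$

PROOF. This is computed in the appendix. □

**LEMMA 2.** *The transcript consisting of all the $\theta_{t,j}$ and $y$ is $(\epsilon,\delta)$-differentially private.*

PROOF. Compare $D$ with $D+v$. The coefficient $a_t(u)$ depends only on $u$ and the earlier $\theta$'s, and $b(u)$ depends only on $u$ and all the $\theta$'s. In particular, we can define these quantities for $v$ in both runs.

Fix a history before round $t$, and let $B_t$ be the matrix formed from $D$. The matrix formed from $D+v$ is $B_t+a_t(v)vv^\top$. Put
$$x_t=v^\top B_t^{-1}v,\qquad \rho_t=a_t(v)\,x_t .$$
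The sequence $x_t$ is nonincreasing. Call round $t$ *good* if $q_t(v)\ge x_t/4$.

*If all rounds before $t$ are good, then $\rho_t\le8\tau$.* Initially $\rho_0\le a_0\Delta^2/\gamma=\tau$. If $v$ stopped before round $t$, then $\rho_t\le\rho_{t-1}$. Otherwise $a_{t-1}q_{t-1}(v)<\tau$, and so
$$\rho_t\le2a_{t-1}x_{t-1}\le8a_{t-1}q_{t-1}(v)<8\tau .$$

*Rounds are usually good.* The variance of $\langle\theta_{t,j},v\rangle$ is $x_t$ under $D$ and $x_t/(1+\rho_t)$ under $D+v$. If the earlier rounds are good, both are at least $x_t/2$. By (2), in either run all rounds are good except with probability $(T+1)e^{-L}$.

*Each step changes little.* After multiplication by $B_t^{1/2}$, the two laws of $\theta_{t,j}$ differ only along $B_t^{-1/2}v$. In that direction their variances are $1$ and $1/(1+\rho_t)$.

For $y$, subtract its mean under $D$ and multiply by $B_T^{-1/2}/\sigma$. The two laws differ only along $B_T^{-1/2}v$, where they are $\mathcal N(0,1)$ and $\mathcal N(s,1+\rho_T)$, with $s^2=b(v)^2x_T/\sigma^2$.

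Suppose all rounds are good. If $v$ is covered in round $t$, then $b(v)^2x_T\le x_t\le4$. If $v$ is an outlier, then $b(v)^2x_T=\rho_T/(4\tau)\le2$. Hence $s^2\le144\tau^2L$.

*Composition.* Let $P,Q$ be the laws of the two transcripts, in either order. Put $X=\ln(dP/dQ)$ and $\beta=2L/\epsilon$. Then $\beta\ge1$ and $8\tau\beta\le1/2$. Applying Lemma 1 to each step, conditionally on a past whose rounds are good, gives
$$\mathbb E_P\big[e^{\beta X}\,\mathbf 1\{\text{all rounds good}\}\big]\le e^{2\beta^2V},$$
where
$$V=32\tau^2\big(K(T+1)+1\big)+144\tau^2L\le1264\,\tau^2LT\le\frac{\epsilon^2}{8L}.$$
By Markov's inequality,
$$P(X>\epsilon)\le e^{-\beta\epsilon+2\beta^2V}+(T+1)e^{-L}\le(T+2)e^{-L}\le\delta .$$
Thus $P(E)\le e^\epsilon Q(E)+\delta$ for every event $E$. □

### 4.3 Utility Analysis

PROOF OF THEOREM 2. Privacy follows from Lemma 2. Define
$$x_t(u)=u^\top A_t^{-1}u,\qquad \ell_t(u)=a_t(u)\,x_t(u).$$
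Write the final noise as $A_Tg$, where $g=\sigma A_T^{-1/2}z$ and $z\sim\mathcal N(0,I)$. Expanding $A_T$ gives
$$y=\sum_u w(u)\,u+\gamma g,\qquad w(u)=b(u)+a_T(u)\langle g,u\rangle .$$

By (2) and Gaussian tail bounds, the following hold for all $u$ and $t$, except with probability $(2N(T+2)+1)e^{-L}\le\delta$:
$$\tfrac12x_t(u)\le q_t(u)\le2x_t(u),\qquad |\langle g,u\rangle|\le\sigma\sqrt{2Lx_T(u)},\qquad \|z\|_2\le\sqrt d+\sqrt{2L}.$$
Assume they hold. Since $A_T\succeq\gamma I$, condition (1) gives $\|\gamma g\|_2\le\eta$.

*The weights lie in $[0,1]$.* We first check that $\ell_t(u)\le4\tau$ always. Initially $\ell_0(u)\le\tau$. If $u$ is active in round $t\ge1$, then $\ell_t(u)\le4a_{t-1}q_{t-1}(u)<4\tau$. After $u$ stops, $\ell_t(u)$ cannot increase.

Now let $u$ stop in round $t$, and note that $\sigma\sqrt{2L}=\sqrt2/(6\tau)$.

- If $u$ is covered, then $x_T(u)\le2$. So $|w(u)-b(u)|\le\frac13\,2^{t-T}$, and $1-2^{t-T}\le w(u)\le1$.
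- If $u$ is an outlier, then $a_t\sqrt{x_T(u)}\le\sqrt{4\tau a_t}$. So $|w(u)-b(u)|\le\frac{\sqrt2}3\,2^{(t-T)/2}\le b(u)\le\frac12$.

*The loss is small.* There are three cases.

- If $u$ is covered in round 0, it loses at most $2^{-T}$.
- If $u$ is covered in round $t\ge1$, then $q_{t-1}(u)>1$, so $\ell_{t-1}(u)>a_{t-1}/2$. It loses at most $2a_{t-1}/\tau\le4\ell_{t-1}(u)/\tau$.
- If $u$ is an outlier in round $t$, then $\ell_t(u)\ge\tau/2$. It loses at most $1\le2\ell_t(u)/\tau$.

For any $G\subseteq D$, the matrix $A_{t,G}=\sum_{u\in G}a_t(u)uu^\top$ has rank $\mathrm{rk}(G)$ and satisfies $A_{t,G}\preceq A_t$. Therefore
$$\sum_{u\in G}\ell_t(u)=\mathrm{tr}\big(A_t^{-1/2}A_{t,G}A_t^{-1/2}\big)\le\mathrm{rk}(G).$$
The loss of a nonempty $G$ is thus at most $1+4(T+1)\,\mathrm{rk}(G)/\tau$. The witness has rate $\lambda=9T/\tau=O(LT^{3/2}/\epsilon)$. □

### 4.4 Consequences

Truthfulness gives accuracy in all directions at once. On the event of Theorem 2, for every unit vector $c$, the error $|\langle c,y-f(D)\rangle|$ is at most $\eta$ plus the sum of the $\lceil\lambda\,\mathrm{rk}(D)\rceil$ largest values of $|\langle c,u\rangle|$. It also gives the following.

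**COROLLARY 1.** *From $n=\tilde O(d/\epsilon)$ arbitrary points in the unit ball of $\mathbb R^d$, an $(\epsilon,\delta)$-differentially private algorithm can find a point within $\eta$ of their convex hull, with probability $1-\delta$ and in polynomial time with real arithmetic. The hidden factor is polylogarithmic in $d/(\epsilon\delta\eta)$.*

PROOF. Apply Theorem 2 to the vectors $(u,1)$, with $\Delta=2$ and $N=n\ge2\lambda(d+1)$. The output is $(W\bar u+e',\,W+e'')$, where $\bar u$ lies in the hull, $W\ge\lambda(d+1)\ge4$, and $\|e'\|_2,|e''|\le\eta$. Dividing by the last coordinate gives a point within $2\eta/(W-\eta)\le\eta$ of $\bar u$. □

## 5. PUBLISHING WHOLE RECORDS

We now publish the exact columns of a real sub-table.

**THEOREM 3.** *Let $k\ge1$ and $L=\ln\frac{20Nk}{\epsilon\delta}$. There is an exponential-time $(\epsilon,\delta)$-differentially private algorithm for records in $\{0,1\}^d$ with the following properties.*

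- *Its output always equals $f(S)$ for some $S\subseteq D$, and every nonzero coordinate is at least $k$.*
- *If $|D|\le N$, then with probability at least $1-\delta$ it has a whole witness of rate $O\big((k+L/\epsilon^2)L^3\big)$.*

For a sufficiently large absolute constant $c_0$, put
$$m=\lceil c_0(k+L/\epsilon^2)\rceil,\qquad J=\lceil\log_2N\rceil,\qquad K=\big\lceil4L+4\ln\big(2m(J+1)\big)\big\rceil=O(L).$$

For a set $C$ of records, let $\nu_C$ be the law of the sum of a uniformly random subset of $C$. Define
$$\kappa(C)=\sum_z\nu_C(z)^2,\qquad \mu_C(z)=\nu_C(z)^2/\kappa(C).$$
Thus $\kappa(C)$ is the probability that two independent subset sums agree, and $\mu_C$ is a distribution on subset sums. We say that $C$ *hides* $v$ if $\kappa(C+v)\ge\frac34\kappa(C)$. A *$p$-sample* of a set contains each element independently with probability $p$.

### 5.1 The Filter

We first select records that are hidden by small samples of the other selected records. By Parseval's identity,
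$$\kappa(C)=\int_{[0,1]^d}\prod_{u\in C}\cos^2\big(\pi\langle\theta,u\rangle\big)\,d\theta .$$

Draw independent uniform $\theta_1,\dots,\theta_K\in[0,1]^d$. Let each record $u$ pass independently with probability $\prod_j\cos^2(\pi\langle\theta_j,u\rangle)$, and let $\Pi_D$ be the law of the passing set. All members of $C$ pass with probability $\kappa(C)^K$. Restricting the passing set to a sub-table $D'$ gives the law $\Pi_{D'}$.

For $p\le1/2$, the procedure $\mathrm{Filter}_p(D)$ returns $S\subseteq D$ with probability
$$P_D(S)=\Pi_D(S)\,(1-p)^{|D\setminus S|}/Z(D).$$
The normalizer is the probability that an independent $p$-sample $C$ of $D$ lies inside the passing set. Hence $Z(D)=\mathbb E[\kappa(C)^K]$. All these probabilities can be computed from $\kappa$ by inclusion and exclusion.

**LEMMA 3.**

*(a) For $S\subseteq D$, the sum $P_{D+v}(S)+P_{D+v}(S+v)$ lies between $(1-p)P_D(S)$ and $P_D(S)/(1-p)$.*

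*(b) Run $\mathrm{Filter}_p(D+v)$, and take a $p$-sample $C$ of the selected records other than $v$. The probability that $v$ is selected and $C$ does not hide $v$ is at most $2(3/4)^K$.*

*(c) If $G\subseteq D$ and $|G|\le N$, then $P_D(|G\setminus S|\ge s)\le e^{-ps}(N+1)^{K\,\mathrm{rk}(G)}$.*

PROOF. (a) We have $\Pi_{D+v}(S)+\Pi_{D+v}(S+v)=\Pi_D(S)$. So the combined unnormalized weight of $S$ and $S+v$ is between $1-p$ and $1$ times the weight of $S$ under $D$. Summing over $S$ gives $(1-p)Z(D)\le Z(D+v)\le Z(D)$, and the claim follows.

(b) The probability that $v$ is selected and the sample equals $C$ is
$$\sum_{C\subseteq S\subseteq D}P_{D+v}(S+v)\,p^{|C|}(1-p)^{|S\setminus C|}=\frac{p^{|C|}(1-p)^{|D\setminus C|}\,\kappa(C+v)^K}{Z(D+v)} .$$
Summing over sets $C$ that do not hide $v$ gives at most $(3/4)^KZ(D)/Z(D+v)\le2(3/4)^K$.

(c) Two subset sums of $C$ agree whenever their parts inside and outside $G$ agree. Hence $\kappa(C)\ge\kappa(C\setminus G)\,\kappa(C\cap G)$.

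Some $\mathrm{rk}(G)$ coordinates determine every vector in the span of $G$. So $G$ has at most $(N+1)^{\mathrm{rk}(G)}$ subset sums, and $\kappa(C\cap G)\ge(N+1)^{-\mathrm{rk}(G)}$. It follows that
$$Z(D)\ge Z(D\setminus G)\,(N+1)^{-K\,\mathrm{rk}(G)}.$$
The event $|G\setminus S|\ge s$ has unnormalized weight at most $(1-p)^sZ(D\setminus G)$. □

### 5.2 The Noise

For $p\le1/m$, the procedure $\mathrm{Noise}_p(S)$ forms disjoint *layers* $C_1,\dots,C_m$. Independently for each record, each layer is chosen with probability $p$, and no layer with probability $1-mp$. It then draws independent $z_i\sim\mu_{C_i}$ and returns $f(S)-\sum_iz_i$. This is the sum of a subset of $S$ that omits only members of layers.

**LEMMA 4.** *Fix the layers of $S$, and suppose each hides $v$. Let $P$ be the resulting law of $\mathrm{Noise}_p(S)$. Let $Q$ be the law of $\mathrm{Noise}_p(S+v)$ when the other records keep their layers and $v$ is assigned at random. Then $P$ and $Q$ are $(\epsilon/2,6e^{-L})$-close.*

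PROOF. *One layer.* Let $C$ be a layer. Since $\nu_{C+v}(z)=\frac12(\nu_C(z)+\nu_C(z-v))$,
$$\frac{\kappa(C+v)}{\kappa(C)}=\frac12+\frac12\sum_z\sqrt{\mu_C(z)\mu_C(z+v)} .\tag{3}$$
The last sum is at least $1/2$, because $C$ hides $v$. Put $o(z)=\min\{\mu_C(z),\mu_C(z+v)\}$. The corresponding maxima sum to at most 2, so Cauchy–Schwarz gives $\sum_zo(z)\ge1/8$.

Give weight $o(z)$ to the uniform distribution on the *pair* $\{z,z+v\}$. The pairs put mass $(o(z)+o(z-v))/2\le\mu_C(z)$ at $z$, and we fill the remainder with point masses. This writes $\mu_C=\mathbb E_\omega[\mu_\omega]$, where the component $\omega$ is a pair with probability at least $1/8$. Let $z_\omega$ be its first point.

By (3), $\kappa(C+v)\ge\kappa(C)/2$. Together with $(a+b)^2\le2a^2+2b^2$, this gives
$$\mu_{C+v}(z)=g(z)\big(\mu_C(z)+\mu_C(z-v)\big)\quad\text{for some }g(z)\in[0,1].$$
Substituting the mixture for $\mu_C$ yields $\mu_{C+v}=\mathbb E_\omega[\alpha(\omega)\mu'_\omega]$. Here $0\le\alpha\le2$, $\mathbb E\alpha=1$, and $\mu'_\omega$ is a distribution on $z_\omega+\{0,v,2v\}$.

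*All layers.* Draw the components $\omega=(\omega_1,\dots,\omega_m)$ independently, and let $h$ be the number of pairs. Averaging over the assignment of $v$ gives
$$P=\mathbb E_\omega[P_\omega],\qquad Q=\mathbb E_\omega[W_\omega Q_\omega],\qquad W_\omega=1+p\sum_i\big(\alpha_i(\omega_i)-1\big)\le2,$$
for probability distributions $P_\omega,Q_\omega$.

Each pair in a layer that $v$ does not join contributes an independent fair coin times $v$. Consequently, when $h\ge1$, both $P_\omega$ and $Q_\omega$ are mixtures of the laws of
$$f(S)-\sum_iz_{\omega_i}-(B+\xi)v,\qquad B\sim\mathrm{Bin}(h-1,1/2),\quad \xi\in\{-1,0,1,2\}.$$

Call $\omega$ *regular* if $h\ge m/16$ and $|W_\omega-1|\le\epsilon/8$. Since $mp^2\le1/m$, Hoeffding's inequality bounds the probability of an irregular $\omega$ by
$$e^{-m/128}+2e^{-\epsilon^2m/128}\le2e^{-L}.$$

Fix a regular $\omega$. Except with probability $e^{-L}$, the variable $B$ is within $\sqrt{hL}$ of its mean. Within $\sqrt{hL}+3$ of the mean, consecutive binomial probabilities have ratio $1+O(\sqrt{L/h})$. For large $c_0$, any two of the four shifts of $B$ are therefore $(\epsilon/4,e^{-L})$-close. So are their mixtures $P_\omega$ and $Q_\omega$.

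For regular $\omega$ we also have $e^{-\epsilon/4}\le W_\omega\le e^{\epsilon/4}$. Irregular $\omega$ contribute mass at most $2e^{-L}$ to $P$ and $4e^{-L}$ to $Q$. Averaging proves the lemma. □

### 5.3 The Algorithm and Its Analysis

Put $p_j=2^{-j}/m$ and $D_J=D$. For $j=J,J-1,\dots,0$, compute
$$S_j=\mathrm{Filter}_{p_j}(D_j),\qquad D_{j-1}=D_j\setminus S_j .$$
Discard $D_{-1}$, and let $y=\sum_j\mathrm{Noise}_{p_j}(S_j)$. Output $y$ if all its nonzero coordinates are at least $k$. Otherwise output $0=f(\emptyset)$.

PROOF OF THEOREM 3. The first property holds by construction.

*Privacy.* The final test is post-processing, so we analyze $y$. Compare $D$ with $D+v$. Let $H$ record the stage and layer of every record other than $v$.

Lemma 3(a) applies at each stage that $v$ enters. At any later stage, the two conditional laws coincide. Hence the two laws of $H$ differ pointwise by a factor of at most
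$$\prod_j(1-p_j)^{-1}\le e^{4/m}\le e^{\epsilon/2}.$$

Call the run on $D+v$ *bad* if $v$ is selected at some stage and a layer of that stage, with $v$ left out, does not hide $v$. By Lemma 3(b), this has probability at most $2m(J+1)(3/4)^K\le e^{-L}$.

Condition on $H$ and on the stage of $v$. If $v$ is never selected, $y$ has the same law as under $D$ given $H$. Otherwise only one of its independent summands changes. Unless the run is bad, Lemma 4 shows that the two conditional laws are $(\epsilon/2,6e^{-L})$-close. Averaging in either direction gives $(\epsilon,\,7e^{\epsilon/2}e^{-L})$-closeness, and $7e^{\epsilon/2}e^{-L}\le\delta$.

*Loss before the final test.* It suffices to consider sets $G$ that contain every record in their span. There are at most $N^r$ of rank $r$. Fix one, and put $R=r(K+2)\ln(N+1)+L$.

By Lemma 3(c), stage $j$ leaves $|G\cap D_{j-1}|\le R/p_j$, except with probability $e^{-L}(N+1)^{-2r}$.

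Given this bound for stage $j+1$, the number of members of $G$ placed in layers at stage $j$ is binomial with mean at most $mp_jR/p_{j+1}=2mR$. At stage $J$ the mean is at most 1. By Chernoff's bound, each of these numbers exceeds $12mR$ with probability at most $e^{-R}$.

If no exception occurs, then $|G\cap D_{-1}|\le mR$, and $G$ loses at most
$$(12J+13)\,mR=O(r\,mL^3)$$
records. The total probability of an exception is at most
$$\sum_{r\ge1}N^r\cdot2(J+1)\,e^{-L}(N+1)^{-2r}\le2e^{-L}.$$

*The final test rarely fails.* Fix $v\in D$, and apply the preceding privacy analysis to $D\setminus\{v\}$ and $v$. Suppose $v$ is selected. Except on an event of probability $5e^{-L}$, the run is not bad and the components in Lemma 4 are regular.

There are then at least $m/16-1$ pairs in layers not joined by $v$. Each chooses its first point independently with probability $1/2$. When it does, $z_i+v$ is a subset sum of $C_i$, so $f(C_i)-z_i\ge v$ coordinatewise.

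For large $c_0$, at least $k$ pairs do this, except with probability $e^{-L}$. All other contributions to $y$ are nonnegative, so $y\ge kv$. Every nonzero coordinate of $y$ comes from a selected record. The test therefore fails with probability at most $6Ne^{-L}$.

Finally, $(6N+2)e^{-L}\le\delta$. □

## 6. HARDNESS OF PUBLISHING WHOLE RECORDS

We use the following standard form of the LWE assumption [26]. For every constant $c$, there are a modulus $q\le s^{O(1)}$, an integer $1\le B\le q/s^c$, and an efficiently samplable distribution $\chi$ on the integers in $[-B,B]$ with this property. For a uniform secret $\zeta\in\mathbb Z_q^s$, polynomial-size circuits have negligible advantage in distinguishing polynomially many samples
$$(a,\ \langle a,\zeta\rangle+e),\qquad a\text{ uniform in }\mathbb Z_q^s,\quad e\sim\chi,$$
from uniform samples.

**THEOREM 4.** *Assume LWE, fix an integer $c\ge1$, and let $n=s^c$. There is a schema of $O(s\log s)$ one-bit columns for which the following holds. Let $M$ run in time polynomial in $s$ and be $(\epsilon,\delta)$-differentially private. Suppose that on every table of at most $n$ records, with probability at least $1-\delta$, its output is $\eta$-truthful with a whole witness, where $\eta<1/2$. Then on some table of $n$ records, the expected number of records kept is at most $7n^2\delta+o(1)$ as $s\to\infty$. A run with no such witness counts as keeping none.*

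PROOF. Put $\Gamma=2nB+1$, and choose the LWE parameters so that $q>(n+1)\Gamma$. Encrypt a bit $b$ as $(a,\langle a,\zeta\rangle+e+\Gamma b)$.

Take three independent secrets and three sets $U_1,U_2,U_3\subseteq[n]$. Tuple $i$ has three slots. Slot $j$ holds an encryption of $\mathbf 1[i\in U_j]$ under secret $j$, written in binary. Each bit is a column.

The column counts of a sub-table $S$ determine the sum of its ciphertexts in each slot. With secret $j$, that sum reveals $\Gamma|S\cap U_j|$ modulo $q$, up to an error of at most $nB$. It therefore reveals $|S\cap U_j|$.

Let $X_j$ be the integer obtained by rounding the output of $M$, decoding slot $j$ in this way, and clipping to $[0,n]$. On a truthful run with witness $S$, we have $X_j=|S\cap U_j|$.

Let $g_j(U)$ be $\mathbb E X_j$ when $U_j=U$ and the other two slots hold uniform elements of $\mathbb Z_q^{s+1}$. For all $U_1,U_2,U_3$,
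$$|\mathbb EX_j-g_j(U_j)|\le\nu,\tag{4}$$
where $\nu$ is negligible in $s$. Indeed, a distinguisher can generate slot $j$ itself, run $M$, and accept with probability $X_j/n$. LWE then lets us replace the other slots one at a time. The sets can be built into the circuit, so one $\nu$ serves for all of them.

We use (4) twice. If all three sets equal $[i]$, truthful runs have $X_1=X_3$. Hence
$$g_1([i])\le g_3([i])+n\delta+2\nu .$$
If the sets are $[i-1]$, $\{i\}$ and $[i]$, truthful runs have $X_3=X_1+X_2$. Hence
$$g_3([i])\le g_1([i-1])+g_2(\{i\})+n\delta+3\nu .$$

Next, fix the secret and the table in the experiment defining $g_2(\{i\})$. With tuple $i$ removed, truthful runs have $X_2=0$. With it present, privacy gives $\Pr[X_2\ne0]\le e^\epsilon\delta+\delta\le4\delta$. So $g_2(\{i\})\le4n\delta$. Truthfulness also gives $g_1(\emptyset)\le n\delta$.

Summing over $i$ yields $g_1([n])\le7n^2\delta+5n\nu$. In the experiment defining $g_1([n])$, truthful runs have $X_1=|S|$. Some table in that experiment therefore satisfies the bound. □

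For constant $\epsilon$ and $\delta=n^{-3}$, an efficient algorithm thus keeps $o(1)$ whole records. On the same tables, Theorem 3 with $k=1$ keeps all but $\tilde O(s)$ records, and Theorem 2 efficiently keeps all but $\tilde O(s)$ units of weight.

## 7. RELATED WORK

**Truthfulness and consistency.** Li, Qardaji and Su [18] obtain differential privacy from sampling followed by data-independent generalization and suppression of small classes. Bansal et al. [2] give a private histogram that only drops records. Both treat a single partition of the domain.

Barak et al. [3] make overlapping marginals consistent with some table, using a linear program over the full domain. That table need not consist of real records. Fang, Dong and Yi [14] and Linder et al. [20] bound the error of a scalar statistic by the effect of deleting a few records.

**Covariance-shaped noise.** The closest algorithmic work to Theorem 2 is on mean estimation. Brown et al. [5] add Gaussian noise shaped by the empirical covariance. Brown, Hopkins and Smith [6] and Duchi, Haque and Kuditipudi [9] do so in polynomial time with nearly $d$ records. Their accuracy guarantees concern well-behaved data, and the algorithms may refuse to answer otherwise. Theorem 2 covers every bounded table and controls the loss of each subpopulation.

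Gaussian samples with a data-dependent covariance are used for privacy in [1, 4]. Iterative private preconditioning appears in [15]. Estimating leverage by random projection is due to Spielman and Srivastava [28], and leverage-based reweighting appears in [7]. Our composition argument is the moment method of Rényi differential privacy [23].

**Private linear algebra.** Kaplan et al. [16] efficiently release a subspace of the input span that misses $O(d^2\log(d/\delta)/\epsilon)$ records. They also find a point exactly in the convex hull, using a number of points of degree 17 in $d$, and ask for tighter and more direct methods. Corollary 1 is nearly linear in $d$ but only comes within $\eta$ of the hull. Moran and Yan [24] obtain linear dependence on $d$ for subspaces, with a score that rewards coverage and penalizes rank.

Our filter has a similar aim, with $-\ln\kappa$ in place of rank. It combines the exponential mechanism [22] with a coupling modeled on that of Edwards and Sokal [13]. Lemma 4 uses Bernoulli-part extraction [21] and the privacy of binomial noise [10]. The sequence of sampling rates is adapted from matrix sampling [8].

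**Hardness.** Earlier cryptographic lower bounds concern synthetic records or large query families [12, 29]. In Theorem 4, only one-way marginals are published, and no table is exhibited. The use of parallel ciphertexts follows Naor and Yung [25].

## 8. CONCLUSIONS AND FUTURE WORK

For fixed $\epsilon$ and small $\delta$, the worst-case cost of truthful private publishing is the rank of the data, up to logarithmic factors. With fractional weights and a tiny additive error, that cost is attainable in polynomial time. With whole records it remains attainable, but under LWE not efficiently.

Several questions remain. For whole records, our bounds leave a gap between $1/\epsilon$ and $1/\epsilon^2$. For fractional weights, we do not know whether $\eta=0$ is possible in polynomial time with the same loss. We have not analyzed finite-precision arithmetic, optimized the constants or run experiments. It would also be useful to identify the schemas for which whole records can be published efficiently.

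## APPENDIX

**Proof of Lemma 1.** After an affine change of variable, $Q=\mathcal N(0,1)$ and $P=\mathcal N(s',1+x)$, with $|s'|\le s$ and $|x|\le\rho$. Completing the square gives
$$\mathbb E_P\big[(dP/dQ)^\beta\big]=(1+x)^{-\beta/2}(1-\beta x)^{-1/2}\exp\Big(\frac{\beta(\beta+1)s'^2}{2(1-\beta x)}\Big).$$
For $|t|\le1/2$ we have $-\ln(1+t)\le-t+t^2$. Applying this with $t=x$ and $t=-\beta x$ bounds the product of the first two factors by $\exp(\beta(\beta+1)x^2/2)$. Since $1-\beta x\ge1/2$, the last factor is at most $\exp(\beta(\beta+1)s^2)$. □
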